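\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal flow control without communication links:\\
a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the time-varying optimal distribution problem of
B\"urger and De~Persis can be solved by finite-dimensional controllers that
each measure only the inventory imbalance across one transportation line. The
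costs are differentiable, strictly convex and coercive. The supply is balanced
and generated by a known nonexpansive exosystem on a compact set. We prove that
the problem is solvable from all initial conditions if and only if every
feasible flow pieced together, line by line, from optimal steady-state flows is
itself optimal. For skew-symmetric linear exosystems we obtain three further
results. The problem is always solvable from almost all initial conditions.
With quadratic costs or constant supplies, and a sufficiently rich set of
supplies, the condition holds only on trees. For generic smooth costs, in
contrast, it holds on every connected graph whenever the mean supply is known.
\end{abstract}

\section{Introduction}

Routing an unknown, time-varying supply through a network of inventories at
minimal cost is a basic task in cooperative control. B\"urger and De~Persis
\cite{BDP13} formulated it as the \emph{time-varying optimal distribution
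problem}. Each transportation line carries a controller whose only input is the
imbalance between its two inventories. From every initial condition, the
inventories must become balanced and the flows must approach the optimal
routing of the current supply.

Two special cases are treated in \cite{BDP13}, each under a relaxation of these
requirements. For quadratic costs, the internal models are placed at the nodes
and shared by the incident lines. For constant supply, the controllers stay on
the lines, but their initial states must satisfy a joint constraint around
every cycle. The internal model approach is developed further in \cite{BDP15},
and \cite{BDPA14} solves a version of the problem with a controller for the
vector of dual variables. Other related designs treat constant demand with the
help of a communication network (\cite{TSDP19}), or track time-varying
optimizers locally with a centralized algorithm (\cite{BVS24}). To our
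knowledge, it has remained unknown when separate edge controllers can solve the
problem. The difficulty is that a wasteful circulation around a cycle changes
no inventory level, so that no controller can see it.

This paper makes three contributions, for strictly convex costs and supplies
generated by a skew-symmetric linear exosystem on a compact set
(Assumption~\ref{a.main}). First, we prove that the problem is solvable
\emph{if and only if} the network is \emph{unambiguous}, a property of the
optimal flows alone. This equivalence extends to the nonlinear nonexpansive
exosystems of \cite{BDP13}. Second, we show that the same controllers achieve
optimal routing in \emph{every} network, unambiguous or not, from all initial
conditions outside a proper subspace. Third, we evaluate the condition. In both
special cases of \cite{BDP13} it fails on every graph with a cycle, once the
supplies are rich enough. For generic smooth costs and known mean supply, it
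holds on every connected graph. The higher harmonics produced by nonquadratic
costs are therefore what makes the problem solvable.

The controllers are designed from the full model of the network. They exchange
information through vanishing oscillations of the flows. Their construction is
an existence proof and gives no rate of convergence.

Several ideas are borrowed. The necessity argument is a dynamic form of the
rectangle argument of communication complexity (\cite{Yao79}). Signaling
through the plant is classical in decentralized control (\cite{CM76},
\cite{AM81}), and injected oscillations have been used for load sharing
(\cite{TJUM00}). Our filter bank is that of nonlinear Luenberger observers
(\cite{AP06}, \cite{MPI07}). The oscillator in Lemma~\ref{l.clock} is a variant
of Wilson's plugs (\cite{Wil66}), and the genericity argument is in the spirit
of \cite{Aey81}.

Section~\ref{s.nec} states the problem and derives the necessary condition.
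Section~\ref{s.suf} proves that it is sufficient. Section~\ref{s.cases}
evaluates it for quadratic costs, constant supplies and generic costs.

\textbf{Preliminaries:}
The graph $\mc G=(V,E)$ is connected, with $n$ nodes and $m\ge1$ edges.
Parallel edges are allowed, loops are not. The incidence matrix is $B$, with
columns $b_k$. A \emph{circulation} is an element of the null space $\mc N(B)$.
The Euclidean norm is $|\cdot|$, the pseudo-inverse is $B^\dagger$, and $D^+$
is the upper right Dini derivative. We use that an almost periodic function is
determined by its Fourier coefficients, that these are determined by its values
on a half-line, and that it tends to zero only if it vanishes identically. A
\emph{trigonometric polynomial} is a finite sum of a constant and sinusoids of
arbitrary frequencies.

\section{Problem formulation and necessary conditions}\label{s.nec}

We consider the inventory system
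\begin{equation}\label{e.plant}
\dot w=Sw,\qquad \dot x=B\lambda+Pw,
\end{equation}
with storage levels $x\in\R^n$, flows $\lambda\in\R^m$ and an unmeasured
exogenous state $w\in\mc W\subset\R^q$. The flow on edge $k$ has the cost
$\mc P_k(\lambda_k)$.

\begin{assumption}\label{a.main}
The matrix $S$ is skew-symmetric, $\mc W$ is nonempty and compact with
$e^{St}\mc W=\mc W$, $\1^TP=0$, and $(P,S)$ is observable. Each $\mc P_k$ is
continuously differentiable and strictly convex, and tends to $+\infty$ as
$|\lambda_k|\to\infty$.
\end{assumption}

This is a standing assumption, except in Section~\ref{s.nonlin}. Observability
is no restriction, since $w$ can be replaced by its projection onto the
orthogonal complement of the unobservable subspace. For $w\in\R^q$, let
$\lambda^*(w)$ be the unique minimizer of $\sum_k\mc P_k(\lambda_k)$ subject to
$B\lambda+Pw=0$. It is characterized by
\begin{equation}\label{e.kkt}
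B\lambda+Pw=0,\qquad
\mc P_k'(\lambda_k)=b_k^T\zeta\quad (k=1,\dots,m)\ \text{ for some }\zeta\in\R^n .
\end{equation}
The following fact is standard.

\begin{lemma}\label{l.lip}
The map $\lambda^*$ is globally Lipschitz.
\end{lemma}

\begin{proof}
Let $\delta=\lambda^*(w)-\lambda^*(w')$. By \eqref{e.kkt} and strict convexity,
$\delta_k$ has the sign of $b_k^T(\zeta-\zeta')$. Hence the flow $\delta$
contains no directed cycle. Decomposing it into paths gives
$|\delta_k|\le\frac12\|P(w-w')\|_1$.
\end{proof}

An \emph{edge controller} is a system
\begin{equation}\label{e.edge}
\dot\eta_k=\phi_k(\eta_k,z_k),\qquad \lambda_k=\psi_k(\eta_k,z_k),\qquad
z_k=b_k^Tx,
\end{equation}
with $\eta_k\in\R^{\nu_k}$ and locally Lipschitz $\phi_k,\psi_k$. As in the
designs of \cite{BDP13}, direct feedthrough is allowed and the maps may depend
on the model data.

\begin{definition}[\cite{BDP13}]\label{d.problem}
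The time-varying optimal distribution problem is \emph{solvable} if there are
edge controllers for which every solution of \eqref{e.plant}, \eqref{e.edge}
with $w(0)\in\mc W$ is bounded and satisfies
\begin{equation}\label{e.goal}
\lim_{t\to\infty}B^Tx(t)=0,\qquad
\lim_{t\to\infty}\bigl(\lambda(t)-\lambda^*(w(t))\bigr)=0 .
\end{equation}
\end{definition}

To find a necessary condition, suppose that the problem is solvable and choose
arbitrary points $w^1,\dots,w^m$ in $\mc W$. For a fixed $k$, take a
closed-loop solution with $w(0)=w^k$. There are times $t_j\to\infty$ such that
$e^{St_j}\to I$ and the state at time $t_j$ converges. By continuous dependence
and \eqref{e.goal}, the solution issued from the limit point has $z\equiv0$ and
$\lambda(t)=\lambda^*(e^{St}w^k)$. Thus controller $k$ has a state $\bar\eta_k$
from which, under zero input, it generates $\lambda_k^*(e^{St}w^k)$.

Now start the network at $x(0)=0$, with each controller in its own state
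$\bar\eta_k$. Suppose that the actual exogenous state $w\in\mc W$ satisfies
\begin{equation}\label{e.serve}
\sum_{k=1}^m b_k\,\lambda_k^*(e^{St}w^k)+Pe^{St}w=0\qquad\text{for all }t .
\end{equation}
Then $x\equiv0$, and no controller ever receives an input. The error
$\lambda_k^*(e^{St}w^k)-\lambda_k^*(e^{St}w)$ is almost periodic, so
\eqref{e.goal} forces it to vanish identically.

\begin{definition}
A tuple $(w^1,\dots,w^m)\in\mc W^m$ \emph{serves} $w\in\mc W$ if
\eqref{e.serve} holds. The network is \emph{unambiguous} if this always implies
$\lambda_k^*(e^{St}w^k)=\lambda_k^*(e^{St}w)$ for all $k$ and $t$. It is
\emph{strongly unambiguous} if it always implies $w^1=\dots=w^m=w$.
\end{definition}

We have proved the following.

\begin{proposition}\label{p.nec}
If the time-varying optimal distribution problem is solvable, then the network
is unambiguous.
\end{proposition}

\section{Optimal distribution with edge controllers}\label{s.suf}

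In this section we prove the converse. Each edge holds an estimate of $w$ and
applies the corresponding optimal flow. An edge that detects an imbalance
raises an alarm. While any alarm is raised, all edges transmit their estimates
by modulating their flows, which allows the estimates to be corrected. The
transmissions must die out, since they are not part of the optimal flow.

\subsection{The controller structure}

Controller $k$ has four \emph{registers}: the part $\mu_k\in\R^q$ of $w$ seen
from the edge, an estimate $\hat w_k\in\R^q$, an alarm $\alpha_k\in\R$ and a
transmission amplitude $\beta_k\in\R$. It also has a timer $\rho_k\in\R$, a
filter state $f_k$ and a phase $\theta_k\in\R/2\pi\mathbb Z$. The phase will
later be replaced by a Euclidean state. The equations are
\begin{equation}\label{e.ctrl}
\begin{gathered}
\dot\mu_k=S\mu_k+u_{\mu_k},\qquad \dot{\hat w}_k=S\hat w_k+u_{\hat w_k},\qquad
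\dot\alpha_k=u_{\alpha_k},\qquad \dot\beta_k=u_{\beta_k},\\
\dot\rho_k=-\gamma(\rho_k),\qquad \dot\theta_k=\Omega_k,\qquad
\dot f_{kj}=-s_jf_{kj}+z_k,\\
\lambda_k=\lambda_k^*(\hat w_k)+\sigma_k-\kappa_kz_k .
\end{gathered}
\end{equation}
Here $\gamma$ is smooth, odd and positive on $(0,\infty)$, and the transmitted
signal is
\begin{equation}\label{e.signal}
\sigma_k=\beta_k^2\cos\theta_k+\alpha_k^2\cos2\theta_k
+\beta_k^2\sum_{j=1}^{2q}(\mu_k,\hat w_k)_j\cos\bigl((j+2)\theta_k\bigr).
\end{equation}

We first choose the gains $\kappa_k>0$. Let $L=B\operatorname{diag}(\kappa)B^T$,
regarded as a positive definite operator on $\1^\perp$, and let
$G_{kl}(s)=b_k^T(sI+L)^{-1}b_l$.

\begin{lemma}
There are positive gains for which no $G_{kl}$ vanishes identically.
\end{lemma}

\begin{proof}
We have $b_k^Tb_l\neq0$ exactly when $k$ and $l$ share a node. Let $j\ge0$ be
the smallest number of intermediate edges in a chain of adjacent edges from $k$
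to $l$. The Markov parameter $b_k^TL^jb_l$ is a polynomial in $\kappa$ with one
nonzero term for each shortest chain. Such a chain is determined by its set of
edges, so the terms are distinct monomials and the polynomial is nonzero.
Choose $\kappa$ outside the zero sets of these finitely many polynomials.
\end{proof}

Let $\mathbb M\subset\R$ be the countable additive group generated by the
frequencies of $S$. We choose $\Omega_1,\dots,\Omega_m$ such that the cosets
\begin{equation}\label{e.cosets}
\mathbb M,\qquad j\Omega_l+\mathbb M\quad(1\le l\le m,\ 0<|j|\le 2q+2)
\end{equation}
are pairwise disjoint, and $G_{kl}(i\omega)\ne0$ for all $k$ and all $\omega$
in these cosets $j\Omega_l+\mathbb M$. Only a null set of choices is excluded.

Fix $R\ge1$ with $|w|\le R$ on $\mc W$. Let $\xi$ collect $w$ and all
registers, timers and phases. Let $\mc Q$ be the set of $\xi$ for which
$w\in\mc W$, all registers have norm at most $3R$, and all $|\rho_k|\le1$.
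Representing phases on the unit circle, we view $\mc Q$ as a compact subset of
some $\R^d$. Setting $u=0$ and $\gamma=0$ defines the \emph{free motion}
$\Phi_t$, a group of isometries of $\mc Q$.

The total inventory $\1^Tx$ is constant. The projection $\bar x$ of $x$ onto
$\1^\perp$ satisfies
\[
\dot{\bar x}=-L\bar x+h(\xi),\qquad
h(\xi)=\sum_l b_l\bigl(\lambda_l^*(\hat w_l)+\sigma_l\bigr)+Pw .
\]
Under the free motion, the steady-state value of $z_k$ is
\[
Z_k(\xi)=b_k^T\int_0^\infty e^{-Lt}h(\Phi_{-t}\xi)\,dt .
\]
Let $Z_k^0$ be the same expression with the $\sigma_l$ omitted, and put
$e_k(\xi)=\sup_t|Z_k^0(\Phi_t\xi)|$. By Lemma~\ref{l.lip}, these functions are
Lipschitz on $\mc Q$. The function $e_k$ depends only on
$w,\hat w_1,\dots,\hat w_m$.

The term $Pw$ contributes $b_k^T\Pi w$ to $Z_k^0$, where
$\Pi=\int_0^\infty e^{-Lt}Pe^{-St}dt$ satisfies $\Pi S+L\Pi=P$. Let $O_k$ be
the orthogonal projector whose kernel is the unobservable subspace of
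$(b_k^T\Pi,S)$. It commutes with $S$. The matrix $O=\sum_kO_k$ is invertible.
Indeed, $Ow=0$ gives $B^T\Pi e^{St}w\equiv0$, hence $\Pi e^{St}w\equiv0$, hence
$Pe^{St}w\equiv0$ and $w=0$.

\subsection{The information available to an edge}

The next lemma is a Lipschitz version of the injectivity theorem of
\cite{AP06}. It fixes the filters in \eqref{e.ctrl}.

\begin{lemma}\label{l.filter}
There are $s_1,\dots,s_{2d+1}\in(1,2)$ such that, for every $k$ and
$\xi\in\mc Q$, the vector
\[
T_k(\xi)=\Bigl(\int_0^\infty e^{-s_jt}Z_k(\Phi_{-t}\xi)\,dt\Bigr)_{j=1}^{2d+1}
\]
determines the signal $t\mapsto Z_k(\Phi_t\xi)$.
\end{lemma}

\begin{proof}
For $a=(\xi,\xi')\in\mc Q^2$ put
$\Delta(a,s)=\int_0^\infty e^{-st}\bigl(Z_k(\Phi_{-t}\xi)-Z_k(\Phi_{-t}\xi')\bigr)dt$.
This function is analytic in $s$, and each $\partial_s^i\Delta$ is Lipschitz in
$a$, uniformly for $s\in(1,2)$. If the two almost periodic signals differ, then
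$\Delta(a,\cdot)\not\equiv0$, so each of its zeros is a simple zero of some
$\partial_s^i\Delta(a,\cdot)$. Near such a point, the mean value theorem shows
that the zero set of $\partial_s^i\Delta$ is the graph of a Lipschitz function
of $a$, defined on a subset of $\R^{2d}$. Countably many of these graphs cover
all the zeros in question. The tuples $(s_j)$ that fail to separate some pair
of different signals therefore lie in countably many Lipschitz images of
subsets of $\R^{2d}$. These form a null set in $\R^{2d+1}$.
\end{proof}

We assign to each register $y$ a \emph{target} $\tau_y(\xi)$:
\begin{equation}\label{e.targets}
\begin{aligned}
\tau_{\mu_k}&=O_kw,\\
\tau_{\hat w_k}&=\operatorname{sat}\Bigl(O^{-1}\sum\nolimits_l\mu_l\Bigr),\\
\tau_{\alpha_k}&=\min\bigl\{1,\ e_k+\dist_{\mc W}\hat w_k
+|\mu_k-O_k\hat w_k|+|\rho_k|\bigr\},\\
\tau_{\beta_k}&=\min\bigl\{1,\ \max\nolimits_l|\alpha_l|\bigr\},
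\end{aligned}
\end{equation}
where $\operatorname{sat}$ is the projection onto the ball of radius $R$. The
targets are Lipschitz and have norm at most $R$, and $|y-\tau_y|$ is constant
under the free motion. Moreover, each target depends only on $w$ and on
variables that come earlier in the order
\begin{equation}\label{e.order}
\rho,\quad\mu,\quad\hat w,\quad\alpha,\quad\beta .
\end{equation}
Define the continuous functions
\[
F_y=\tau_y-y\quad(y=\alpha_k,\beta_k),\qquad
F_y=\bigl(\min\nolimits_l|\beta_l|\bigr)(\tau_y-y)\quad(y=\mu_k,\hat w_k).
\]
The \emph{local data} of edge $k$ are
$o_k=(\rho_k,\mu_k,\hat w_k,\alpha_k,\beta_k,f_k)$. We write $o_k(\xi)$ for
their value when the filter is in steady state, that is, when $f_k=T_k(\xi)$.

\begin{lemma}\label{l.decode}
Let $y$ be a register of edge $k$ and $\xi,\xi'\in\mc Q$. If
$o_k(\xi)=o_k(\xi')$, then $F_y(\xi)=F_y(\xi')$.
\end{lemma}

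\begin{proof}
By Lemma~\ref{l.filter}, $o_k(\xi)$ determines the Fourier coefficients of
$Z_k(\Phi_t\xi)$. We sort them by the cosets \eqref{e.cosets}. Those in
$\mathbb M$ give the signal $Z_k^0(\Phi_t\xi)$, and hence $e_k$. Those in
$j\Omega_l+\mathbb M$, divided by $G_{kl}(i\omega)$, give the coefficients of
the term of $\sigma_l$ that contains $\cos j\theta_l$. For $j=1,2$ we obtain
$\beta_l^2e^{i\theta_l}$ and $\alpha_l^2$. This determines $F_{\alpha_k}$,
$F_{\beta_k}$ and $\min_l|\beta_l|$.

If the minimum is zero, then $F_{\mu_k}=F_{\hat w_k}=0$. Otherwise all phases
$\theta_l$ are known, and the remaining terms of \eqref{e.signal} give all
$\mu_l$ and $\hat w_l$. Subtracting the contribution of the flows
$\lambda_l^*(\hat w_l)$ from $Z_k^0(\Phi_t\xi)$ leaves $b_k^T\Pi e^{St}w$,
which determines $O_kw$.
\end{proof}

\subsection{The corrections}

Any correction of the registers drives the filters out of steady state and so
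corrupts the information of all edges. We deal with this by making each
correction small compared with the filter error that would invalidate it.

The state $\chi=(\bar x,f_1,\dots,f_m)$ satisfies
$\dot\chi=A\chi+(h(\xi),0)$ with a Hurwitz matrix $A$. Fix a norm
$\|\cdot\|\ge|\cdot|$ and $c>0$ with $\|e^{At}\|\le e^{-ct}$ for $t\ge0$. The
steady state $T(\xi)=\int_0^\infty e^{At}(h(\Phi_{-t}\xi),0)\,dt$ is Lipschitz
on $\mc Q$, and its filter components are the $T_k$. With
$\tilde\chi=\chi-T(\xi)$, we have $|o_k-o_k(\xi)|\le\|\tilde\chi\|$.

Let $\mc C_y(\xi)$ be the closed convex cone of vectors that make an angle of
at most $\pi/3$ with $\tau_y-y$. If $\tau_y=y$, put $\mc C_y(\xi)=\{0\}$.

\begin{lemma}\label{l.corr}
For each $\varepsilon>0$ and each register $y$ of edge $k$, there is a
$C^\infty$ function $u_y(o_k)$ such that:
\begin{enumerate}
\item[(a)] $u_y=-y$ whenever $|y|\ge3R$;
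\item[(b)] for $\xi\in\mc Q$ and any $\chi$, $u_y=u'+u''$ with
$u'\in\mc C_y(\xi)$ and $|u''|\le\varepsilon\|\tilde\chi\|$;
\item[(c)] if $\xi\in\mc Q$, $\tilde\chi=0$ and $u_y=0$, then $F_y(\xi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_y(\xi)\ne0$. By Lemma~\ref{l.decode} and compactness, there is $r>0$
with the following property: if $\xi'\in\mc Q$ and
$|o_k(\xi')-o_k(\xi)|<2r$, then $F_y(\xi')$ is nonzero and makes an angle of at
most $\pi/3$ with $F_y(\xi)$. In particular, $F_y(\xi)\in\mc C_y(\xi')$.

Choose countably many such pairs $(\xi_i,r_i)$, $i\ge1$, for which the open
balls with centers $o_k(\xi_i)$ and radii $r_i$ cover
$\{o_k(\xi):\xi\in\mc Q,\ F_y(\xi)\neq0\}$. Let $\varphi_i$ be smooth, with
values in $[0,1]$, and positive exactly on the $i$-th ball. Let $\vartheta$ be
a smooth nondecreasing function, zero on $[0,2R]$ and one on $[3R,\infty)$. Put
\begin{equation}\label{e.u}
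u_y=\bigl(1-\vartheta(|y|)\bigr)\sum_ic_i\,\varphi_i(o_k)
\frac{F_y(\xi_i)}{|F_y(\xi_i)|}-\vartheta(|y|)\,y ,
\end{equation}
where $0<c_i\le\varepsilon2^{-i}r_i$ and $c_i\|\varphi_i\|_{C^i}\le2^{-i}$.
Then $u_y$ is smooth and (a) holds.

If $\varphi_i(o_k)>0$ and $r_i\ge\|\tilde\chi\|$, then
$|o_k(\xi)-o_k(\xi_i)|<2r_i$, so the $i$-th term lies in $\mc C_y(\xi)$. The
last term of \eqref{e.u} also lies in this cone, because it is nonzero only for
$|y|>2R\ge2|\tau_y|$. The terms with $r_i<\|\tilde\chi\|$ have total norm at
most $\varepsilon\|\tilde\chi\|$. This proves (b).

If $\tilde\chi=0$, all terms lie in the pointed cone $\mc C_y(\xi)$, so $u_y=0$
forces each of them to vanish. Then $\vartheta(|y|)=0$ and $o_k(\xi)$ lies in
none of the balls. This proves (c).
\end{proof}

It remains to generate the phase in a Euclidean state space. An ordinary limit
cycle oscillator is not enough, since it can be initialized at its equilibrium.

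\begin{lemma}\label{l.clock}
For each $\Omega$ there are a smooth vector field on $\R^3$ with bounded
forward orbits and a smooth output $Y\in\mathbb C$ such that every solution
satisfies $|Y|\ge1$ and $\dot Y=i\Omega Y$ after a finite time.
\end{lemma}

\begin{proof}
Use coordinates $(X,v)\in\mathbb C\times\R$. Let $a(v)$ be smooth and equal to
$2(-1)^j$ for $|v-j|\le1/3$, $j\in\mathbb Z$. Let $\varsigma(v)$ be smooth,
equal to one within $1/6$ of $\mathbb Z$ and to zero at distance at least $1/3$
from $\mathbb Z$. Let $\varpi\ge0$ be smooth and positive exactly on the open
unit disc. Set
\[
Y=X-a(v),\qquad \dot X=i\Omega\,\varsigma(v)Y,\qquad
\dot v=\sin^2\pi v+\varpi(Y).
\]
Then $v$ is nondecreasing, and $|X-a(j)|$ is constant while $|v-j|\le2/3$. The
sets $\{v=j,\ |Y|\ge1\}$ are invariant. A solution that crosses $v=j$ must
therefore have $|X-a(j)|<1$. It then has $|X-a(j+1)|>3$ at $v=j+1/2$ and never
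reaches $v=j+1$. Hence $v$ converges. The limit is an integer and the eventual
constant value of $|Y|$ is at least one, since otherwise $\dot v$ would stay
bounded away from zero.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{t.main}
Under Assumption~\ref{a.main}, the time-varying optimal distribution problem is
solvable if and only if the network is unambiguous. More precisely, for every
network, $\varepsilon$ and $\gamma$ can be chosen so that the controllers
\eqref{e.ctrl}, \eqref{e.signal}, \eqref{e.u} have the following properties for
$w(0)\in\mc W$.
\begin{enumerate}
\item[(i)] Every solution is bounded and satisfies $B^Tx\to0$.
\item[(ii)] If $\rho_k(0)\ne0$ for at least one $k$, then
$\lambda-\lambda^*(w)\to0$.
\item[(iii)] If the network is unambiguous, then $\lambda-\lambda^*(w)\to0$
for every solution.
\item[(iv)] In the coordinates $(w,\bar x,\eta)$ there is a compact, Lyapunov
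stable set on which $\bar x=0$ and $\lambda=\lambda^*(w)$. It is globally
asymptotically stable if the network is strongly unambiguous.
\end{enumerate}
Properties (i)--(iii) are also achieved by controllers with Euclidean state
spaces and $C^\infty$ vector fields $\phi_k$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{p.nec}. Sufficiency follows from (i), (iii) and
the last statement.

\emph{Boundedness.} By Lemma~\ref{l.corr}(a) and the sign of $\gamma$, the
state $\xi$ is bounded, enters $\mc Q$ in finite time and stays there.
Moreover $\rho\to0$. Since $A$ is Hurwitz, $\chi$ is bounded. From now on we
assume $\xi(t)\in\mc Q$.

\emph{A Lyapunov function.} Write $u_{\rho_k}=-\gamma(\rho_k)$ and
$\tau_{\rho_k}=0$, and let $y$ range over timers and registers. As
$\delta\downarrow0$, the state $\xi(t+\delta)$ differs from $\Phi_\delta\xi(t)$
only in these variables, by $\delta u_y+o(\delta)$. The free motion preserves
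$|y-\tau_y|$ and multiplies $\tilde\chi$ by $e^{A\delta}$. Since $T$ and the
targets are Lipschitz, there is a constant $C$, independent of $\varepsilon$,
$\gamma$ and the corrections, such that
\begin{align}
D^+\|\tilde\chi\|&\le-c\|\tilde\chi\|+C\sum_y|u_y|,\label{e.d1}\\
D^+|y-\tau_y|&\le-\tfrac12|u_y|+2\varepsilon\|\tilde\chi\|
+C\sum_{y'\prec y}|u_{y'}|.\label{e.d2}
\end{align}
Here $y'\prec y$ means that $y'$ is of a strictly earlier type in
\eqref{e.order}. For \eqref{e.d2} we used Lemma~\ref{l.corr}(b): the velocity
$u'+u''$ changes the distance to the target at a rate at most
$-\frac12|u'|+|u''|\le-\frac12|u_y|+\frac32|u''|$.

Give the five types in \eqref{e.order} the weights $K_y=K^5,K^4,K^3,K^2,K$,
respectively, and define
\[
U=\|\tilde\chi\|+\sum_yK_y|y-\tau_y| .
\]
In the resulting bound for $D^+U$, a variable of weight $K^j$ contributes
$|u_y|$ with a coefficient at most $-\frac12K^j+Cm\sum_{i=1}^{j-1}K^i+C$. Fix
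$K\ge1$ so large that all these coefficients are at most $-1$. Then fix
$\varepsilon$ with $10mK^5\varepsilon\le c/2$. We obtain
\begin{equation}\label{e.diss}
D^+U\le-\mc D,\qquad
\mc D(\xi,\chi)=\frac c2\|\tilde\chi\|+\sum_{\text{registers }y}|u_y| .
\end{equation}
The function $\mc D$ does not depend on $\gamma$. Along a solution it is
integrable and uniformly continuous, so $\mc D\to0$ by Barbalat's lemma.

\emph{The zeros of $\mc D$.} Let $\mc D=0$. By Lemma~\ref{l.corr}(c), all $F_y$
vanish. Thus $\alpha_k=\tau_{\alpha_k}\in[0,1]$, and all $\beta_k$ equal
$\max_l\alpha_l$. If this common value is positive, then $\mu_k=O_kw$, and so
$\hat w_k=w$, for all $k$. In particular,
\begin{equation}\label{e.timer}
\mc D=0\ \text{ and }\ \rho\ne0\quad\Longrightarrow\quad
\hat w_k=w\ \text{ for all }k .
\end{equation}
Now let $\mc D=0$ and $\rho=0$. If the common value were positive, then
$\mu_k=O_kw$ and $\hat w_k=w$ would make every $\tau_{\alpha_k}$ zero, a
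contradiction. Hence $\alpha=\beta=0$ and $\sigma=0$. By \eqref{e.targets},
$e_k=0$, $\hat w_k\in\mc W$ and $\mu_k=O_k\hat w_k$ for all $k$. The steady
state of $\bar x$ then vanishes along the whole free motion, so $\chi=0$ and
$h(\Phi_t\xi)\equiv0$. We conclude that
\begin{equation}\label{e.silent}
\bar x=0,\qquad \lambda_k=\lambda_k^*(\hat w_k),\qquad
(\hat w_1,\dots,\hat w_m)\text{ serves }w .
\end{equation}

\emph{Proof of (i) and (iii).} Every $\omega$-limit point has $\mc D=0$ and
$\rho=0$, and so satisfies \eqref{e.silent}. This gives (i). In an unambiguous
network, \eqref{e.silent} implies $\lambda=\lambda^*(w)$, which gives (iii).

\emph{Proof of (ii).} For $0<r\le1$, let $\mc D_*(r)$ be the infimum of $\mc D$
over all $\chi$ and all $\xi\in\mc Q$ with $\max_k|\rho_k|\ge r$ and
$\max_k|\hat w_k-w|\ge r$. This function is nondecreasing. It is positive by
\eqref{e.timer}, since the sublevel sets of $\mc D$ are compact. Summing bump
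functions as in \eqref{e.u}, choose $\gamma$ with
$0<\gamma(r)\le r\,\mc D_*(r)$ on $(0,1]$.

Let $r(t)=\max_k|\rho_k(t)|$. It solves $\dot r=-\gamma(r)$, stays positive and
tends to zero. By \eqref{e.diss} the corrections are integrable, so each
$e^{-St}\hat w_k(t)$ converges. Hence $\max_k|\hat w_k-w|$ has a limit. If the
limit were positive, then for large $t$
\[
\mc D\ge\mc D_*(r)\ge\frac{\gamma(r)}{r}=-\frac{d}{dt}\log r ,
\]
contradicting the integrability of $\mc D$. Thus $\hat w_k-w\to0$, and (ii)
follows from \eqref{e.silent}.

\emph{Proof of (iv).} The set $\{U=0\}$ is given by $\mu_k=O_kw$,
$\hat w_k=w$, $\rho=\alpha=\beta=0$ and $\chi=0$. It is compact, and all nearby
states with $w\in\mc W$ have $\xi\in\mc Q$. It is therefore stable by
\eqref{e.diss}. In a strongly unambiguous network it contains all points with
$\mc D=0$ and $\rho=0$, and so attracts every solution.

\emph{Euclidean state spaces.} Replace each $\theta_k$ by the system of
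Lemma~\ref{l.clock} with $\Omega=\Omega_k$. Evaluate $\sigma_k$ at
$\theta_k=\arg Y_k$, and multiply it by a smooth cutoff that vanishes near
$Y_k=0$ and equals one for $|Y_k|\ge1$. Solutions remain bounded, and $\rho$ is
unaffected. After a finite time every solution obeys \eqref{e.ctrl}, so
(i)--(iii) carry over.
\end{proof}

\begin{remark}
The proof uses only that $\lambda^*$ is Lipschitz and satisfies
$B\lambda^*(w)+Pw=0$. The theorem therefore holds for any routing rule with
these two properties. In an ambiguous network, Proposition~\ref{p.nec} shows
that no design can make the exceptional set in (ii) empty.
\end{remark}

\subsection{Nonlinear exosystems}\label{s.nonlin}

Now let $\dot w=s(w)$, where $s$ is locally Lipschitz on $\R^q$ and
$(w-w')^T(s(w)-s(w'))\le0$, as in \cite{BDP13}. Let $\mc W$ be nonempty,
compact and forward invariant. We keep $\1^TP=0$ and the assumptions on the
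costs.

We recall the asymptotic structure of the flow $\Theta_t$ (cf.\ \cite{DS73}).
On the compact set $\mc W_\infty=\bigcap_{t\ge0}\Theta_t\mc W$, each $\Theta_t$
is a nonexpansive surjection, hence an isometry. By strict convexity of the
norm, convex combinations of solutions in $\mc W_\infty$ are again solutions.
The flow is therefore a group of affine isometries of the convex hull of
$\mc W_\infty$, and it fixes the centroid. After centering, adding a constant
coordinate and discarding the unobservable part, the supplies from
$\mc W_\infty$ are generated by a linear exosystem satisfying
Assumption~\ref{a.main}. We call the result the \emph{limit network}.

\begin{corollary}
For such a nonlinear exosystem, the time-varying optimal distribution problem
is solvable if and only if the limit network is unambiguous.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{p.nec}, since
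$\mc W_\infty\subset\mc W$.

For sufficiency, note that
$\delta_j=\sup_{w\in\mc W}\dist_{\mc W_\infty}\Theta_jw\to0$. Given a solution
$w(t)$, choose $v_j\in\mc W_\infty$ with $|w(j)-\Theta_jv_j|\le\delta_j$. Then
$|v_j-v_l|\le\delta_j+\delta_l$, so $v_j\to v$. The solution
$w_\infty(t)=\Theta_tv$ satisfies $|w(t)-w_\infty(t)|\le2\delta_j$ for
$t\ge j$. Let $\chi_0$ solve $\dot\chi_0=A\chi_0+(P(w-w_\infty),0)$ with
$\chi_0(0)=0$. It tends to zero uniformly in $w(0)\in\mc W$.

Use the controllers of Theorem~\ref{t.main} for the limit network, with smaller
coefficients in \eqref{e.u}. Choose $t_i>0$ such that $\|\chi_0(t)\|\le r_i/2$
for all $t\ge t_i$ and all $w(0)$, and require
$c_i\le\varepsilon2^{-i-1}r_i$ and $c_it_i\le2^{-i}$. In the analysis, form
$\xi$ with $w_\infty$ and put $\tilde\chi=\chi-\chi_0-T(\xi)$. Then
\eqref{e.d1} is unchanged. A term of \eqref{e.u} can leave the cone only if
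$r_i<\|\tilde\chi\|+\|\chi_0\|$, which requires $r_i<2\|\tilde\chi\|$ or
$t<t_i$. Hence
\[
|u''|\le\varepsilon\|\tilde\chi\|+\sum\nolimits_{i:\,t<t_i}c_i ,
\]
and the last sum has a finite integral. So \eqref{e.diss} holds up to an
integrable term, and again $\mc D\to0$. Since $\chi_0\to0$, all limit points
satisfy \eqref{e.silent}, and \eqref{e.goal} follows.
\end{proof}

\section{Which networks are unambiguous?}\label{s.cases}

On a tree the supply determines the flow, so every tree is unambiguous. On
graphs with cycles the answer depends on the costs and the supplies.

\subsection{The linear-quadratic case}

Let $\mc P_k(\lambda_k)=\frac12q_k\lambda_k^2$ with $q_k>0$. Then
$\lambda^*(w)=\Lambda w$ for a matrix $\Lambda$ with rows $\Lambda_k$. The
edges that carry the frequency $\omega$ are
\[
E_\omega=\{k:\ \Lambda_kv\neq0\text{ for some }v\in\mathbb C^q
\text{ with }Sv=i\omega v\}.
\]

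\begin{proposition}\label{p.lq}
Let the costs be quadratic and let $\mc W$ contain a neighborhood of the
origin. Then the problem is solvable if and only if no $E_\omega$ contains a
cycle.
\end{proposition}

\begin{proof}
If a tuple serves $w$, then $\bigl(\Lambda_ke^{St}(w^k-w)\bigr)_k$ is a
circulation at all times. Its Fourier coefficient at $\omega$ is a complex
circulation supported in $E_\omega$, and vanishes if $E_\omega$ has no cycle.

Conversely, let $\ell\ne0$ be a real circulation supported in $E_\omega$. For
$k\in E_\omega$ choose $v_k$ with $Sv_k=i\omega v_k$ and $\Lambda_kv_k=1$, and
set $v_k=0$ otherwise. For small $\delta>0$, the points
$w^k=\delta\ell_k\operatorname{Re}v_k$ lie in $\mc W$ and produce the flow
$\delta\ell\cos\omega t$. They serve $w=0$, whose optimal flow is zero.
Theorem~\ref{t.main} gives both implications.
\end{proof}

For instance, the problem is unsolvable on a ring with one source and one sink.
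If every small balanced supply pattern can occur at some fixed frequency, it is
solvable only on trees.

\subsection{Constant supply}

\begin{proposition}\label{p.const}
Let $S=0$ and let $P\mc W$ have nonempty interior in $\1^\perp$. Then the
problem is solvable if and only if $\mc G$ is a tree.
\end{proposition}

\begin{proof}
Let $Pw$ be an interior point, with multiplier $\zeta$ in \eqref{e.kkt}. Each
$\mc P_l'$ is a homeomorphism onto an open interval. For small $|\delta|$, the
multiplier $\zeta+\delta b_k$ therefore defines the optimal flow of a nearby
admissible supply, and its $k$-th entry increases strictly with $\delta$. So
$\lambda_k^*(\mc W)$ contains a neighborhood of $\lambda_k^*(w)$ for each $k$.
If $\mc G$ has a cycle and $\ell\neq0$ is a small circulation, the flow
$\lambda^*(w)+\ell$ comes from a tuple serving $w$. The network is then
ambiguous, and Theorem~\ref{t.main} applies.
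\end{proof}

These two propositions show that, on graphs with cycles, both designs of
\cite{BDP13} need some relaxation of Definition~\ref{d.problem} in general.

\subsection{Generic costs}

A small example shows how nonquadratic costs change the situation.

\begin{example}
Two parallel lines must carry the total flow $p(t)=\operatorname{Re}(ae^{it})$,
with $|a|\le1$ unknown. Let $r(p)=p/2+\delta(p^2+p^3)$ with $0\le\delta<1/10$.
Both $r(p)$ and $p-r(p)$ increase strictly on $[-1,1]$. We can therefore choose
admissible costs with $\mc P_1'(\lambda)=\lambda$ and $\mc P_2'(p-r(p))=r(p)$.
The optimal flows are $r(p)$ and $p-r(p)$.

For $\delta=0$, equal quadratic costs give these flows, and the problem is
unsolvable. Let $\delta>0$, and suppose that the two lines use amplitudes $a_1$
and $a_2$. Their flows add up to a sinusoid only if the second and third
harmonics cancel. This means $a_1^2=a_2^2$ and $a_1^3=a_2^3$, so $a_1=a_2$. The
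network is strongly unambiguous.
\end{example}

We now show that this behavior is typical. Let $\mc M$ be the set of marginal
costs $g=(\mc P_1',\dots,\mc P_m')\in C^\infty(\R,\R^m)$ such that each $g_k$
has a positive derivative and takes both signs. It is open in the Whitney
$C^\infty$ topology, and it contains the quadratic case. Consider the following
property of $g$, which involves neither the graph nor the exosystem.
\begin{itemize}
\item[(G)] For all distinct $a_1,\dots,a_\nu\in\R$ and all $N\ge0$, the numbers
$g_k^{(j)}(a_i)$, with $k\le m$, $i\le\nu$ and $0\le j\le N$, generate a field
of transcendence degree at least $\nu m(N+1)-\nu$ over $\mathbb Q$.
\end{itemize}

\begin{lemma}\label{l.gen}
Property (G) holds on a residual, hence dense, subset of $\mc M$.
\end{lemma}

\begin{proof}
If (G) fails, then for some $\nu$ and $N$ the vector of these numbers lies in a
real algebraic set defined over $\mathbb Q$ and of codimension greater than
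$\nu$. There are countably many such sets, and each is a finite union of
submanifolds of codimension greater than $\nu$. By the multijet transversality
theorem \cite[Theorem II.4.13]{GG73}, the $\nu$-fold $N$-jet of $g$ is
transverse to any given submanifold for a residual set of $g$. Its domain has
dimension $\nu$, so it then misses these submanifolds.
\end{proof}

Two edges belong to the same \emph{block} if they coincide or lie on a common
cycle. Let $H$ be a block containing a cycle, with incidence matrix $B_H$. The
restriction of a circulation to $H$ is a circulation. Hence every flow with
$B\lambda+Pw=0$ satisfies
\[
B_H\lambda_H+P_Hw=0,\qquad P_H=B_H(B^\dagger P)_H ,
\]
where the subscript selects the rows in $H$. We call the signal $P_He^{St}w$
the \emph{supply of the block}. If the integer matrix $C_H$ has a basis of
$\mc N(B_H)$ as its columns, the optimal flow on $H$ for a block supply $p(t)$
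is the unique solution of
\begin{equation}\label{e.block}
B_H\lambda+p=0,\qquad C_H^T\bigl(g_k(\lambda_k)\bigr)_{k\in H}=0 .
\end{equation}
It is smooth in $t$ by the implicit function theorem. Define
\[
M(\lambda)=C_H\bigl(C_H^T\operatorname{diag}(g_k'(\lambda_k))\,C_H\bigr)^{-1}C_H^T .
\]
This matrix is symmetric, with range $\mc N(B_H)$. For $J\subset H$, let $I_J$
be the coordinate projector onto $J$. Since any two edges of $H$ lie on a
common cycle,
\begin{equation}\label{e.conn}
I_J\,\mc N(B_H)\subset\mc N(B_H)\quad\Longrightarrow\quad
J=\emptyset\ \text{ or }\ J=H .
\end{equation}

\begin{lemma}\label{l.rel}
Let $g\in\mc M$ satisfy (G). Let $\lambda^1,\dots,\lambda^r$ solve
\eqref{e.block} for supplies $p^1,\dots,p^r$ that are trigonometric
polynomials. Suppose that $\sum_i\ell_i^T\lambda^i(t)$ equals a trigonometric
polynomial near $t_0$, for constant vectors $\ell_i$. If
$\dot\lambda^1_k(t_0)\ne0$ and $\lambda_k^1(t_0)\neq\lambda_k^i(t_0)$ for all
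$i\ne1$, then $\bigl(M(\lambda^1(t_0))\ell_1\bigr)_k=0$.
\end{lemma}

\begin{proof}
All quantities are evaluated at $t_0$. The derivatives of all orders of the
trigonometric polynomials involved lie in one finitely generated field. Let
$a_1,\dots,a_\nu$ be the distinct values among the $\lambda_l^i$. Let
$\mathbb F_N$ be obtained from that field by adjoining all derivatives of
$g_1,\dots,g_m$ of order at most $N$ at these points.

Differentiate \eqref{e.block} $N$ times and solve for the highest derivative.
By induction, the $N$-th derivative of $\lambda^i$ has entries in
$\mathbb F_N$. For $N\ge2$ it equals
\[
-M(\lambda^i)\Bigl(g_l^{(N)}(\lambda_l^i)\,(\dot\lambda_l^i)^N\Bigr)_{l\in H}
\]
plus a vector with entries in $\mathbb F_{N-1}$. The $N$-th derivative of the
assumed identity is thus an affine relation, over $\mathbb F_{N-1}$, among the
$\nu m$ new generators of $\mathbb F_N$. In this relation
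$g_k^{(N)}(\lambda_k^1)$ has the coefficient
$-(M(\lambda^1)\ell_1)_k(\dot\lambda_k^1)^N$. If the conclusion were false, the
relation would be nontrivial for every $N\ge2$. The transcendence degree of
$\mathbb F_N$ would then be at most $(\nu m-1)N$ plus a constant, which
contradicts (G) for large $N$.
\end{proof}

\begin{theorem}\label{t.gen}
Let Assumption~\ref{a.main} hold and let $g\in\mc M$ have the generic property
(G). Suppose that, for each block $H$ containing a cycle, the set of signals
$\{P_He^{St}w:w\in\mc W\}$ contains at most one constant signal. Then the
network is unambiguous, and the time-varying optimal distribution problem is
solvable. This applies in particular in two cases.
\begin{enumerate}
\item[(a)] All supplies $Pe^{St}w$, $w\in\mc W$, have the same time average.
The connected graph is arbitrary.
\item[(b)] The graph is a single block containing a cycle, and
$\mc W\cap\mc N(S)$ has at most one point. The mean supply may be unknown, and
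the network is strongly unambiguous.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(w^1,\dots,w^m)$ serve $w$. On an edge that lies on no cycle, feasibility
determines the flow. Fix a block $H$ containing a cycle, and partition its
edges into classes according to the signal $P_He^{St}w^k$. We claim that there
is only one class. If so, the flow on $H$ is optimal for this common supply.
By \eqref{e.serve} that supply is $P_He^{St}w$, and unambiguity follows.

Suppose that there are several classes. At most one has a constant supply. Let
$J_1,\dots,J_r$, $r\ge1$, be the others, with distinct supplies $p^i$ and
optimal flows $\lambda^i$ on all of $H$. By shrinking repeatedly, choose an
open time interval on which each function $\dot\lambda_k^i$ and each function
$\lambda_k^i-\lambda_k^j$ is either identically zero or nowhere zero. Fix $t_0$
in this interval and write $M_i=M(\lambda^i(t_0))$.

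First, no $\dot\lambda_k^i$ vanishes. Let $J$ be the set of edges on which
$\lambda^i$ is constant in the interval. As $p^i$ is analytic and nonconstant,
$J\neq H$. For $l\in J$, apply Lemma~\ref{l.rel} to the single flow $\lambda^i$
and the identity $\lambda_l^i=\text{const}$. It gives $(M_i)_{kl}=0$ for
$k\notin J$. So $M_i$ commutes with $I_J$, and \eqref{e.conn} yields
$J=\emptyset$.

Second, no $\lambda_k^i-\lambda_k^j$ with $i\ne j$ vanishes. Let $J$ be the set
of edges on which the two flows agree in the interval. As $p^i\ne p^j$ are
analytic, $J\ne H$. For $l\in J$, apply Lemma~\ref{l.rel} to these two flows
and the identity $\lambda_l^i-\lambda_l^j=0$. Again $(M_i)_{kl}=0$ for
$k\notin J$, and $J=\emptyset$.

Finally, by \eqref{e.serve}, $\sum_iB_HI_{J_i}\lambda^i(t)$ is a trigonometric
polynomial. By the two preceding steps, Lemma~\ref{l.rel} applies to each of
its components and to every $k\in H$. It gives $M_1I_{J_1}B_H^T=0$, that is,
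$I_{J_1}\mc N(B_H)\subset\mc N(B_H)$. By \eqref{e.conn}, $J_1=H$. This
contradiction proves the claim, and Theorem~\ref{t.main} gives solvability.

In case (a), a constant block supply equals its average, which is the same for
all $w$. In case (b), $P_H=P$, and by observability $Pe^{St}w$ is constant only
if $Sw=0$. The claim then gives $Pe^{St}w^k\equiv Pe^{St}w$, so $w^k=w$.
\end{proof}

For example, let $S$ be invertible, so that all supplies have mean zero. By
Lemma~\ref{l.gen} and Theorem~\ref{t.gen}, every unsolvable linear-quadratic
problem then becomes solvable after a suitable, arbitrarily small, smooth
perturbation of the costs.

\section{Conclusions}

For strictly convex costs and nonexpansive exosystems, we have shown that
ambiguity of the optimal flows is the only obstruction to solving the
time-varying optimal distribution problem with separate edge controllers. For
linear exosystems, this obstruction can always be confined to a null set of
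initial conditions. It occurs on graphs with cycles for quadratic costs and for
constant supplies, once the supplies are rich enough. It disappears for generic
smooth costs when the mean supply is known.

Several questions remain. Our corrections are obtained by a covering argument
and may be very slow, so explicit designs with convergence rates are needed.
Global asymptotic stability was proved only for strongly unambiguous networks,
and with one phase variable per edge. It would also be useful to know how much
of the model each edge must be given at the design stage.

\end{document}
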